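# A Cube-Root Law for Metric Learning in an RKHS from Noisy Triplets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernelized metric learning fits triplet comparisons by minimizing a convex loss, and its known guarantees control that loss. We ask what fraction of triplets the learned metric gets wrong when the kernel is universal, data are unlimited, and the answers come from a true kernel metric but are flipped with probability $\varepsilon$. In binary classification this fraction would be zero. For triplets, we show that its worst case is $\Theta(\varepsilon^{1/3})$. This holds for the logistic loss and for every differentiable, calibrated, convex Lipschitz loss with an integrable tail, with constants that depend only on the loss. For the hinge loss, the sharp rates are $\varepsilon^{1/3}$ for the best near-minimizers and $\varepsilon^{1/4}$ for the worst. The cube-root lower bound persists when flips are confined to an arbitrarily rare set of triplets containing near-duplicates. We trace this sensitivity to the positive semidefinite constraint.

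## 1 Introduction

People often report similarity by comparison: shown a head item $h$, they say whether $i$ or $j$ is closer to it. Metric learning turns such answers into a distance. Tatli, Chen, Mason, Nowak and Vinayak [1] study this task for a kernel with feature map $\phi$ into a reproducing kernel Hilbert space (RKHS) $\mathcal H$. Their squared distances are
$$D_L(x,x')=\|L\phi(x)-L\phi(x')\|_{\mathcal H}^2,$$
where $L$ is a bounded operator. They assume that the answers are noisy reports of one such metric, replace the $0/1$ loss by a convex loss, and bound the excess convex risk over Schatten-norm balls.

This leaves open whether minimizing the convex risk recovers the true comparisons. In linear metric learning there is little reason to expect so, because the model cannot adapt to an unknown noise mechanism. An RKHS changes the question. In classification, a universal kernel removes the bias of a convex loss entirely. How much of that bias remains for a metric?

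We determine the answer up to constants. The difficulty is that one number $D_L(x,x')$ must serve in two rankings, the one with head $x$ and the one with head $x'$. Comparisons can therefore form long chains. If the items are divided into about $K$ groups, a chain can have $K^2$ links, each queried with probability about $K^{-3}$. Opening a unit margin at one link widens the range of all distances, which costs about $\varepsilon$ on the flipped answers. So the chain is abandoned once $K^{-3}\ll\varepsilon$, although it contains a fraction $1/K$ of all triplets. We make this picture rigorous and show that, for differentiable losses, nothing worse can happen.

**Our Contributions:**

- We prove that a metric with nearly minimal convex risk misorders an $O(\varepsilon^{1/3})$ fraction of triplets when the loss is differentiable. No margin, rank or link function is assumed.
- We prove a matching lower bound for every near-minimizer, under uniform flips and also under flips confined to near-duplicates.
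- We find the two sharp exponents, $1/3$ and $1/4$, for the hinge loss.
- We show that the sensitivity to near-duplicates disappears if positive semidefiniteness is imposed only after training.

### 1.1 Related Works

Jain, Jamieson and Nowak [2] and Mason, Jain and Nowak [3] recover a Euclidean or Mahalanobis metric from noisy triplets when the link between distances and answer probabilities is known. Without a known link, these works and [1] bound the excess of the loss being minimized. Experiments show that flipped triplets degrade ordinal embeddings [4], which has motivated capped losses [5]. For arbitrary sets of triplets, beating a random guess is Unique-Games-hard [6]. Our upper bounds use the independent sampling of items in [1].

Calibrated convex losses with universal kernels are consistent for classification [7, 8]. Over linear classifiers, arbitrarily little uniform noise can reduce their accuracy to one half [9]. In ranking, pairwise convex losses can be inconsistent [10], and the hinge loss creates ties [11]. Label noise and population minimizers have also been studied for metric learning supervised by class labels [12, 13, 14]. Calibration inequalities are known for contrastive learning, measured against unrestricted score functions [15]. We know of no earlier sharp bound on the error caused by fitting a *metric* to noisy comparisons with a convex loss.

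Several ingredients of our proofs are classical. Adding a constant to make dissimilarities Euclidean is due to Lingoes [16] and rests on Schoenberg's criterion [17]. Lemma 2 is a variant of the degree estimate of Chiba and Nishizeki [18]. The passage from score errors to misordered pairs adapts an idea from the analysis of ranking by wins [19].

## 2 Problem Setting

Let $\mathcal X\subset\mathbb R^d$ be compact. The kernel is continuous and *universal*, meaning that $\mathcal H$ is dense in $C(\mathcal X)$. The Gaussian and Laplacian kernels are examples. A triplet $t=(h,i,j)$ consists of three independent items from a nonatomic distribution $\mu$. For a function $G$ of two items, write
$$\Delta G(t)=G(h,i)-G(h,j).$$

**Labels.** The true metric is $D^\circ=D_{L^\circ}$ for a bounded operator $L^\circ$, and we assume $\Pr(\Delta D^\circ=0)=0$. The true answer is $s=\operatorname{sign}\Delta D^\circ(t)$. We observe $y\in\{\pm1\}$, with flip probability $\eta(t)=\Pr(y\ne s\mid t)$ symmetric in $i$ and $j$. We call $(\mu,L^\circ,\eta)$ a *model*. The quantity of interest is
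$$\operatorname{err}(G)=\Pr(s\,\Delta G\le0).$$
Breaking ties at random would change it by at most a factor of two.

Two averages of the noise matter:
$$\bar\eta=\mathbb E\,\eta(t),\qquad \eta_0=\lim_{r\downarrow0}\ \mathbb E_{h,j}\operatorname*{ess\,sup}_{i:\|i-h\|\le r}\eta(h,i,j).$$
The second is the flip rate when an alternative nearly duplicates the head. A model has *noise level at most* $\varepsilon\in(0,1]$ if $\bar\eta\le\varepsilon$ and $\eta_0\le\varepsilon$. This includes every model with $\eta(t)\le\varepsilon$ for all $t$. It also allows $\eta(t)$ to approach $1/2$ near ties, as it does for the logistic link used in [1].

**Losses.** Throughout, $\ell:\mathbb R\to[0,\infty)$ is convex, nonincreasing and Lipschitz. It is differentiable at $0$ with $\gamma:=-\ell'(0)>0$, and $\alpha$ is its smallest Lipschitz constant. In particular $\ell(z)\ge\gamma z_-$, where $z_-=\max(-z,0)$. The loss has an *integrable tail* if $\int_0^\infty\ell<\infty$. The logistic loss $\log(1+e^{-z})$ and the hinge loss $(1-z)_+$ have all these properties. Define
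$$R(G)=\mathbb E\,\ell(y\Delta G),\qquad R_0(G)=\mathbb E\,\ell(s\Delta G),\qquad R_{\inf}=\inf_{L\text{ bounded}}R(D_L).$$

The infimum need not be attained, so we consider the best and worst near-minimizers:
$$\underline{\operatorname{err}}=\lim_{\xi\downarrow0}\ \inf_{R(D_L)\le R_{\inf}+\xi}\operatorname{err}(D_L),\qquad 
\overline{\operatorname{err}}=\lim_{\xi\downarrow0}\ \sup_{R(D_L)\le R_{\inf}+\xi}\operatorname{err}(D_L).$$

We address three questions:

1. How large can these errors be at noise level $\varepsilon$?
2. Does the choice of loss matter?
3. What does positive semidefiniteness cost?

Section 3 answers the first two, and Section 4 answers the third. Proofs are in Appendix A.

## 3 Accuracy of Kernelized Metric Learning

### 3.1 Theoretical Guarantees

We first show that a kernel metric can be perturbed in any bounded symmetric direction, at a price set by $\eta_0$.

**Lemma 1.** *Let $L$ be bounded, and let $G$ be symmetric and measurable with values in $[0,A]$. There are bounded operators $L_m$ such that $\Delta D_{L_m}\to\Delta(D_L+G)$ in probability and*
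$$\limsup_m R(D_{L_m})\le R(D_L+G)+2\alpha A\eta_0 .$$

A flip changes the loss of $G$ by at most $2\alpha A$. Taking $L=0$ therefore gives, at noise level at most $\varepsilon$,
$$R_{\inf}\le R_0(G)+4\alpha A\varepsilon.\tag{1}$$

Next, cut the pairs of items into $n$ equally likely slices according to true distance. Let $F$ be the distribution function of $D^\circ(x,x')$ for independent items $x,x'$. Put
$$Q=F\circ D^\circ,\qquad q=\min(\lfloor nQ\rfloor,n-1),\qquad \nu(x,x')=\mu\{z:|q(x,z)-q(x,x')|\le1\}.$$
Thus $\nu(x,x')$ is the mass of the close competitors of $x'$ in the ranking with head $x$. A typical pair cannot have many close competitors at both of its ends.

**Lemma 2.** $\mathbb E[\nu(x,x')\,\nu(x',x)]\le 9/n$.

Near a minimizer, the forces exerted on a pair by its two heads almost cancel. So it suffices to control the force at the end with fewer competitors. This gives our first main result.

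**Theorem 1.** *Let $\ell$ be differentiable, and let $\omega$ be the modulus of continuity of $\ell'$. Suppose that the noise level is at most $\varepsilon$ and that $R(D_L)\le R_{\inf}+\xi$. Then, for every $\tau>0$,*
$$\operatorname{err}(D_L)\le\frac{64\,\alpha^{2/3}}{\gamma}\Big(4\alpha\varepsilon+\frac{\xi}{\tau}+\omega(\tau)\Big)^{1/3}.$$
*Consequently $\overline{\operatorname{err}}\le 64(\alpha/\gamma)(4\varepsilon)^{1/3}$.*

For the logistic loss, the bound is $128(4\varepsilon+\sqrt\xi)^{1/3}$. It does not involve the dimension, the kernel, the item distribution or any norm of $L^\circ$.

### 3.2 A Matching Lower Bound

For the lower bounds, we assume that $\mathcal X$ has nonempty interior.

**Theorem 2.** *Let $\ell$ have an integrable tail. There are $c,\varepsilon_*>0$, depending only on $\ell$, such that for every $\varepsilon\le\varepsilon_*$ the bound*
$$\underline{\operatorname{err}}\ge c\,\varepsilon^{1/3}$$
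*holds in a model of each of the following kinds.*

*(a) Every answer is flipped with probability exactly $\varepsilon$.*

*(b) For any prescribed $\delta>0$, we have $\eta(t)\le\varepsilon$ and $\bar\eta\le\delta$, and $\eta(t)=0$ unless $i$ or $j$ is within distance $\delta$ of $h$.*

In these models $L^\circ$ has finite rank, and each answer is correct with probability at least $1-\varepsilon$. They satisfy the assumptions of [1], and the Bayes rule belongs to the model class. Nevertheless, all metrics sufficiently close to optimal in convex risk err far more often than the answers do.

### 3.3 The Hinge Loss

The hinge loss is covered by Theorem 2 but not by Theorem 1. Its corner changes the exponent.

**Theorem 3.** *Let $\ell$ be the hinge loss.*

*(a) If the noise level is at most $\varepsilon$ and $R(D_L)\le R_{\inf}+\xi$, then $\operatorname{err}(D_L)\le14\varepsilon^{1/4}+\xi$.*

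*(b) If the noise level is at most $\varepsilon$, then $\underline{\operatorname{err}}\le64(4\varepsilon)^{1/3}$.*

*(c) For all sufficiently small $\varepsilon$, there is a model with $\eta(t)\le\varepsilon$ and $\overline{\operatorname{err}}\ge c\,\varepsilon^{1/4}$, where $c>0$ is an absolute constant.*

Together, the three theorems determine the suprema over all models of noise level at most $\varepsilon$, as $\varepsilon\to0$:

| Loss | $\sup\underline{\operatorname{err}}$ | $\sup\overline{\operatorname{err}}$ |
|---|---|---|
| Differentiable with integrable tail, such as logistic | $\Theta(\varepsilon^{1/3})$ | $\Theta(\varepsilon^{1/3})$ |
| Hinge | $\Theta(\varepsilon^{1/3})$ | $\Theta(\varepsilon^{1/4})$ |

## 4 Practical Implications

### 4.1 The Schatten-Constrained Estimator

Let $\widehat L$ minimize the empirical risk on a sample $\mathcal S$ of independent triplets, subject to $\|L^\dagger L\|_{S_2}\le\lambda$. Suppose $\|\phi\|\le B$. By [1, Theorem 1], with probability at least $1-\delta$ its risk exceeds the optimum over that ball by at most
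$$C\alpha B^2\lambda\sqrt{\log(2/\delta)/|\mathcal S|},$$
where $C$ is an absolute constant.

The optimum over the ball tends to $R_{\inf}$ as $\lambda\to\infty$. Indeed, if finite-rank projections $P_n$ increase to the identity, then $D_{LP_n}\to D_L$ boundedly and pointwise. This proves the following.

**Corollary 1.** *If $\lambda\to\infty$ and $\lambda=o(\sqrt{|\mathcal S|})$, then*
$$\underline{\operatorname{err}}-o_P(1)\le\operatorname{err}(D_{\widehat L})\le\overline{\operatorname{err}}+o_P(1).$$
*In particular, the logistic estimator has worst-case limiting error $\Theta(\varepsilon^{1/3})$.*

### 4.2 Imposing Positivity after Training

Theorem 2(b) shows that the error need not vanish as the average noise $\bar\eta$ tends to zero. The cause is the constraint $L^\dagger L\succeq0$. To remove it, let $M$ range over bounded self-adjoint operators, and put
$$G_M(x,x')=\langle\phi(x)-\phi(x'),\,M(\phi(x)-\phi(x'))\rangle .$$

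**Proposition 1.** *Let $\ell$ be differentiable, and suppose $R(G_M)\le\inf_{M'}R(G_{M'})+\xi$. Then $\operatorname{err}(G_M)$ obeys the bound of Theorem 1 with $\bar\eta$ in place of $\varepsilon$. Moreover, for each $\delta>0$ there is a bounded $L$ with $\operatorname{err}(D_L)\le\operatorname{err}(G_M)+\delta$.*

The conversion from $M$ to $L$ is the construction in Lemma 1, which uses no labels.

## 5 Conclusions and Future Work

A universal kernel does not remove the bias of a convex triplet loss, but it limits that bias uniformly over true metrics and item distributions. For the logistic loss, the worst-case error is the cube root of the noise level, up to constants.

Our constants are far from optimized, so the results describe the small-noise regime. Three questions remain open:

- We have not determined which worst-case rate between $\varepsilon^{1/3}$ and $\varepsilon^{1/4}$ a particular Schatten constraint selects for the hinge loss.
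- Our lower bounds use true metrics of large rank, and metrics of fixed rank may behave better.
- Theorem 2 does not cover losses with nonintegrable tails.

## A Proofs

### A.1 Proof of Lemma 1

As a measure space, $(\mathcal X,\mu)$ is isomorphic to $[0,1]$. For $m$ a power of two, pull back the dyadic partition to obtain $m$ cells of equal mass. Write $x\sim x'$ for items in the same cell.

Let $G_m$ be the average of $G$ over products of cells. Martingale convergence gives $G_m\to G$ in $L^1$. Applied to the coordinate functions, it also gives $\mathbb E[\|h-i\|\mid h\sim i]\to0$. Define
$$H_m(x,x')=(G_m(x,x')+mA)\,\mathbf 1\{x\not\sim x'\}.\tag{2}$$

Schoenberg's criterion says that a symmetric matrix with zero diagonal consists of squared Euclidean distances if its quadratic form is nonpositive on vectors with zero sum. Viewing $H_m$ as a matrix indexed by cells, for $\sum_a c_a=0$ we have
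$$\sum_{a,b}c_ac_bH_m(a,b)\le A\Big(\sum_a|c_a|\Big)^2-mA\sum_ac_a^2\le0 .$$
Hence $H_m(x,x')=\sum_{a\le m}(f_a(x)-f_a(x'))^2$ for step functions $f_a$.

Approximate each $f_a$ in $L^2(\mu)$ by some $\tilde f_a\in\mathcal H$, and set $L_m=(L^\dagger L+\sum_a\tilde f_a\otimes\tilde f_a)^{1/2}$. We can arrange that $\|D_{L_m}-D_L-H_m\|_{L^1}\to0$. Since $\Pr(x\sim x')=1/m$, it follows that
$$\Delta D_{L_m}=\Delta(D_L+G)+mA\big(\mathbf 1\{h\sim j\}-\mathbf 1\{h\sim i\}\big)+o_{L^1}(1).$$
This proves convergence in probability.

Because $\ell$ is nonincreasing, the middle term raises the risk by at most
$$\alpha A\big[\Pr(y=1\mid h\sim i)+\Pr(y=-1\mid h\sim j)\big].$$
The two probabilities are equal by symmetry. Given $h\sim i$, the pair $(h,j)$ still has law $\mu^2$, so $D^\circ(h,j)>0$ almost surely. Meanwhile $\|h-i\|$ and $D^\circ(h,i)$ tend to zero in probability. Therefore $\Pr(s=1\mid h\sim i)\to0$ and $\limsup\mathbb E[\eta(t)\mid h\sim i]\le\eta_0$. The risk bound follows. ∎

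### A.2 Proof of Lemma 2

An atom of mass $p$ in the law of $D^\circ$ would give ties probability at least $p^2$. So $F$ is continuous and $Q$ is uniform on $[0,1]$.

Put $\nu_a(x)=\mu\{z:|q(x,z)-a|\le1\}$. Then $\mathbb E\nu_a\le3/n$. By independence of $x$ and $x'$,
$$\mathbb E[\nu(x,x')\nu(x',x)]=\sum_{a=0}^{n-1}\mathbb E\big[\mathbf 1\{q(x,x')=a\}\nu_a(x)\nu_a(x')\big]\le\sum_{a=0}^{n-1}(\mathbb E\nu_a)^2\le\frac9n.\qquad∎$$

### A.3 Proof of Theorem 1

Write $D=D_L$ and $\beta=4\alpha\varepsilon+\xi/\tau+\omega(\tau)$. We may assume $\beta\le\alpha$, since otherwise the bound exceeds one. Define
$$w(t)=-\ell'(s\Delta D)\in[0,\alpha],\qquad e(h,i)=\mathbb E_j[w(t)s(t)],\qquad e^\top(h,i)=e(i,h).$$

**Step 1: the forces at the two ends nearly cancel.** Let $G$ be symmetric with values in $[0,1]$. Lemma 1 and Taylor's formula give
$$R(D)-\xi\le R_{\inf}\le R(D)+\tau\,\mathbb E[\ell'(y\Delta D)\,y\Delta G]+\tau\omega(\tau)+2\alpha\tau\eta_0 .$$
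Replacing $y$ by $s$ changes the expectation by at most $2\alpha\bar\eta$. Thus
$$\mathbb E[ws\,\Delta G]\le\beta.\tag{3}$$

The product $ws$ is antisymmetric in $i,j$. Hence $\mathbb Ee=0$, and the left side of (3) equals $\mathbb E[(e+e^\top)G]$. Choosing $G=\mathbf 1\{e+e^\top>0\}$ gives
$$\mathbb E|e+e^\top|\le2\beta.\tag{4}$$

**Step 2: each force is small.** Since $s\Delta Q=|\Delta Q|$, choosing $G=Q$ in (3) gives $\mathbb E[w|\Delta Q|]\le\beta$. If $|q(h,i)-q(h,j)|\ge2$, then $|\Delta Q|\ge1/n$. Therefore
$$|e(h,i)|\le\alpha\,\nu(h,i)+n\,\mathbb E_j[w|\Delta Q|].$$
Lemma 2 gives $\mathbb E\min(\nu(h,i),\nu(i,h))\le3/\sqrt n$. Together with (4), this yields
$$\mathbb E|e|\le\mathbb E\min(|e|,|e^\top|)+\tfrac12\mathbb E|e+e^\top|\le\frac{3\alpha}{\sqrt n}+(2n+1)\beta .$$
Taking $n=\lceil(\alpha/\beta)^{2/3}\rceil$ gives $\mathbb E|e|\le8\alpha^{2/3}\beta^{1/3}$.

**Step 3: a misordered pair requires a force.** Let
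$$u(h,i)=\mu\{z:D^\circ(h,z)<D^\circ(h,i)\}.$$
For almost every $h$, this is uniform on $[0,1]$ as $i$ varies. Fix such an $h$. Write $\prec$ for its true order, $D_z=D(h,z)$ and $v=-\ell'$. Then
$$e(h,i)=\mathbb E_z\big[v(D_i-D_z)\mathbf 1\{z\prec i\}-v(D_z-D_i)\mathbf 1\{z\succ i\}\big].$$

Suppose that $j\prec i$ but $D_i\le D_j$, and consider $e(h,i)-e(h,j)$. Since $v$ is nonincreasing, items $z\prec j$ and $z\succ i$ contribute nonnegatively. An item with $j\prec z\prec i$ contributes $v(D_i-D_z)+v(D_z-D_j)$. One of these two arguments is nonpositive, so this contribution is at least $\gamma$. Hence
$$e(h,i)-e(h,j)\ge\gamma\,\big(u(h,i)-u(h,j)\big).$$

Every error therefore satisfies $|\Delta u|\le2|e(h,i)|/\gamma$ or $|\Delta u|\le2|e(h,j)|/\gamma$. By uniformity of $u$, each event has probability at most $4\mathbb E|e|/\gamma$. So
$$\operatorname{err}(D)\le 8\,\mathbb E|e|/\gamma\le64\,\alpha^{2/3}\beta^{1/3}/\gamma .$$

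Finally, $\ell'$ is bounded, monotone and continuous, so $\omega(\tau)\to0$ as $\tau\to0$. Letting $\xi\to0$ and then $\tau\to0$ proves the last claim. ∎

### A.4 Proof of Theorem 2

**Chain models.** Let $\mu$ be uniform on $m$ disjoint closed balls of equal radius in $\mathcal X$. We call the balls *cells* and write $x\sim x'$ for items in the same cell. Divide the cells into two equal halves $U$ and $V$. Divide $U$ into equal *classes* $U_1,\dots,U_K$, and $V$ into equal classes $V_1,\dots,V_{K'}$.

The *block* $(a,b)$ is the set of pairs with one item in $U_a$ and one in $V_b$. These two classes are its *sides*. A *chain* is an enumeration $B_1,\dots,B_N$ of all $N=KK'$ blocks in which consecutive blocks share a side.

Let $f=a/m$ on the $a$-th cell. Let $g\ge0$ be a function that is constant on cells, to be chosen later. We require $D^\circ$ to order pairs from distinct cells as follows:

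- Pairs from opposite halves come first. They are ordered by block index, and then by $g(x)+g(x')$.
- Pairs from the same half come last. They are ordered by $f(x)+f(x')$.

Such a kernel metric exists. Encode the order by a nonnegative function on pairs of cells, and apply (2) to make it Euclidean. The resulting coordinates are continuous on the union of the cells. By universality they can be approximated there uniformly by elements of $\mathcal H$, preserving the finitely many strict inequalities.

To remove remaining ties, take $f_0=\sum_a2^{-a}\zeta_a\chi_a$, where $(\chi_a)$ is an orthonormal basis of $\mathcal H$ and the $\zeta_a$ are independent and uniform on $[0,1]$. Since $\mathcal H$ separates points, Fubini's theorem shows that $f_0(x)$ almost surely has a nonatomic law. Add $\tau(f_0(x)-f_0(x'))^2$ to the metric. For all but countably many small $\tau>0$, ties then have probability zero.

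We consider two kinds of noise, with $\varepsilon\le1/2$:

- **(I)** $\eta(t)\le\varepsilon$ always, with equality if $h\sim i$ or $h\sim j$.
- **(II)** $\eta(t)=\varepsilon\,\mathbf 1\{h\not\sim i,\ h\not\sim j\}$.

Kind (I) covers both parts of Theorem 2. For part (b), flip only when $h\sim i$ or $h\sim j$, and take the cells small and $m$ large, so that $\bar\eta\le2\varepsilon/m\le\delta$. Kind (II) is used for Theorem 3. In both cases $R_0\le R/(1-\varepsilon)$.

Fix $D=D_L$, and let $b_r$ be its mean on $B_r$. *Link $r$* consists of the triplets whose head is in the common side of $B_r$ and $B_{r+1}$, with one alternative in each remaining side. Let $Z_r$ be the margin $s\Delta D$ of a random triplet in this link. Then $\mathbb EZ_r=b_{r+1}-b_r$.

The first auxiliary lemma says that noise limits the total margin along the chain.

**Lemma 3.** *Under (I) or (II), for each $\sigma\in(0,1/4)$ and $N\ge4$ there are indices with $r_2-r_1\ge(1-2\sigma)N-1$ and*
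$$\sum_{r_1\le r<r_2}\mathbb EZ_r\le\frac{64R(D)}{\gamma\sigma\varepsilon}.$$

*Proof.* Let $\mathcal T$ be the event that $h,i$ lie in one half and $j$ in the other. Let $\mathcal T'$ be the event that $i,j$ lie in one half and $h$ in the other. Each has probability $1/4$. We claim that
$$\mathbb E[\,|\Delta D|\mid\mathcal T']\le\frac{16R(D)}{\gamma\varepsilon}.\tag{5}$$

Under (II), both labels have probability at least $\varepsilon$ on $\mathcal T'$. So (5) follows from $\ell(z)\ge\gamma z_-$.

Under (I), the label $y=1$ has probability at least $\varepsilon$ everywhere on $\mathcal T$. Hence $\mathbb E[(\Delta D)_-\mid\mathcal T]\le4R(D)/(\gamma\varepsilon)$. If $\bar\phi_U$ and $\bar\phi_V$ are the mean features of the two halves, then
$$\mathbb E[\Delta D\mid\mathcal T]=-\|L\bar\phi_U-L\bar\phi_V\|^2\le0 .$$
Therefore $\mathbb E[|\Delta D|\mid\mathcal T]\le8R(D)/(\gamma\varepsilon)$. On $\mathcal T'$, compare both alternatives with a fresh item from the head's half. The triangle inequality gives (5).

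One random pair in $U\times V$ can be changed into an independent one by replacing its two items in turn. By (5), their values of $D$ differ by at most $32R(D)/(\gamma\varepsilon)$ in expectation. With $\bar b$ the average of the $b_r$, Jensen's inequality gives
$$\frac1N\sum_r|b_r-\bar b|\le\frac{32R(D)}{\gamma\varepsilon}.$$
Choose $r_1$ among the first $\lceil\sigma N\rceil$ indices and $r_2$ among the last $\lceil\sigma N\rceil$, each minimizing $|b_r-\bar b|$. The sum in the lemma telescopes to $b_{r_2}-b_{r_1}$, which proves the bound. ∎

The second lemma says that, once margin is charged for, it is strictly cheaper to interleave two consecutive blocks than to order them. In it, primes denote independent copies. Define
$$\Phi(X)=\mathbb E\big[\ell(X-X')+\ell(|X-X'|)\big],\qquad\kappa_0=\inf_{X\text{ integrable}}\Phi(X).$$
For independent $W_0,W_1$ and $Z=W_1-W_0$, define
$$J_\theta=\mathbb E[\ell(Z)+\theta Z]+\tfrac12\mathbb E\,\ell(|W_0-W_0'|)+\tfrac12\mathbb E\,\ell(|W_1-W_1'|).$$

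**Lemma 4.** *There are $\theta\in(0,\alpha)$, $\kappa_1>\kappa_0$ and $C_1$, depending only on $\ell$, such that all bounded independent $W_0,W_1$ satisfy*
$$J_\theta\ge\kappa_1-C_1\sqrt{\Pr(Z\le0)}.$$

*Proof.* If $X$ is uniform on $\{0,z\}$, then $\Phi(X)=2\ell(0)-\gamma z/2+o(z)$ as $z\downarrow0$. Hence a constant $X$ does not minimize $\Phi$.

First consider *ordered* variables, meaning $W_0=-X_0$ and $W_1=X_1$ with $X_0,X_1\ge0$. Let $\kappa$ be the infimum of $J_\alpha$ over such pairs. Since $J_\alpha\ge\alpha\mathbb E(X_0+X_1)$, minimizing sequences are tight. The integrands are continuous and nonnegative, so an integrable pair attains $\kappa$.

The function $\psi(z)=\ell(z)+\alpha z$ is convex and nondecreasing. For the minimizing pair,
$$\kappa=\frac12\sum_{a=0,1}\Big(\Phi(X_a)+\mathbb E\big[\psi(X_0+X_1)-\psi(X_a-X_a')\big]\Big)\ge\kappa_0 .$$

Suppose equality holds. Then both $X_a$ minimize $\Phi$, so neither is constant. Also $\psi(X_0-X_0')=\psi(X_0+X_1)$ almost surely. Choose $\delta_0>0$ with $\Pr(X_1>\delta_0)>0$.

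A convex nondecreasing function that takes the same value at two points is constant to the left of the larger one. By independence, $\psi$ is therefore constant on $(-\infty,\|X_0\|_\infty+\delta_0)$. Since $\psi$ tends to infinity, $X_0$ is bounded. For small $\tau\ge0$ we then have
$$\Phi((1+\tau)X_0)=2\psi(0)-\alpha(1+\tau)\mathbb E|X_0-X_0'|.$$
This strictly decreases with $\tau$, contradicting minimality. Hence $\kappa>\kappa_0$.

Choose $\theta<\alpha$ so that $\kappa_1:=\theta\kappa/\alpha>\kappa_0$. Ordered variables and their common translates satisfy $J_\theta\ge(\theta/\alpha)J_\alpha\ge\kappa_1$. The slope of $\ell$ at $-\infty$ is $-\alpha$, so there is $C_0\ge0$ with
$$\ell(z)+\theta z\ge-C_0\quad\text{for all }z.\tag{6}$$

Now take general $W_0,W_1$, and suppose $p=\Pr(Z\le0)<1$. Let $z_0$ be the least number with $\Pr(W_0>z_0)\le\sqrt p$. For $z<z_0$ we have $p\ge\Pr(W_0>z)\Pr(W_1\le z)$. It follows that $\Pr(W_1<z_0)\le\sqrt p$.

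Restrict the three nonnegative expectations in $J_\theta+C_0$ to $W_0,W_0'\le z_0\le W_1,W_1'$. Each expectation involves two of these variables, so
$$J_\theta+C_0\ge(1-\sqrt p)^2(\kappa_1+C_0).$$
By (6), this also holds when $p=1$. Take $C_1=2(\kappa_1+C_0)$. ∎

**The staircase.** Fix $\kappa_2\in(\kappa_0,\kappa_1)$. The functional $\Phi$ is translation invariant and continuous in $L^1$. So some $X$, uniform on a finite list of nonnegative numbers, has $\Phi(X)<\kappa_2$. Let $g$ have this law on every class.

Let $K=K'$ be the least even integer above $C_2\varepsilon^{-1/3}$, where $C_2$ is chosen below. Take any $m\ge K^3$ with the required divisibility. For $q=0,\dots,K/2-1$, *stair $q$* is the sequence of blocks
$$(1,1+2q),\ (1,2+2q),\ (2,2+2q),\ (2,3+2q),\ \dots,\ (K,K+2q),\ (K,K+1+2q),$$
with second indices taken modulo $K$.

Traverse the stairs in increasing order of $q$, the even ones forward and the odd ones backward. This gives a chain with $N=K^2$. Each class is a side of exactly two blocks in each stair. Each ordered triple of classes has probability $(2K)^{-3}$.

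**An upper bound on the optimal risk.** Define
$$G(x,x')=\begin{cases}\sqrt K\,q+g(x)+g(x')&\text{on stair }q,\\ K^{3/2}\big(1+f(x)+f(x')\big)&\text{if }x,x'\text{ are in the same half.}\end{cases}$$
For large $K$, its values lie in $[0,3K^{3/2}]$. For $z>0$ we have $\sum_{a\ge1}\ell(az)\le z^{-1}\int_0^\infty\ell$. Hence each of the following groups of triplets contributes $O(K^{-3/2})$ to $R_0(G)$. The last three groups exclude the first.

- Two items share a cell. This has probability at most $3/m$.
- All three items are in one half. The margin is $K^{3/2}|f(i)-f(j)|$.
- Exactly one alternative is in the head's half. The margin is at least $K^{3/2}/3$.
- The two compared pairs lie in stairs whose indices differ by some $a\ge1$. Each $a$ has probability $O(1/K)$ and margin at least $a\sqrt K/2$.

In the remaining triplets, both pairs lie in one stair. There are $K^2$ choices of head class and stair, and each gives four triples of classes. In two of them the pairs share a block, and the margin is $|g(i)-g(j)|$. In the other two the true answer is fixed, and the margin has the law of $X-X'$. The total contribution is $2K^2(2K)^{-3}\Phi(X)$.

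By (1), for all small enough $\varepsilon$,
$$R_{\inf}\le\frac{\Phi(X)}{4K}+O(K^{-3/2})+O(\varepsilon K^{3/2})<\frac{\kappa_2}{4K}.\tag{7}$$

**Low risk forces errors.** Suppose that $R(D)\le\kappa_2/(4K)$, and take $r_1,r_2$ from Lemma 3. Each link has probability $1/(4K^3)$. Thus $p_r=\Pr(Z_r\le0)$ satisfies $\sum_rp_r\le4K^3\operatorname{err}(D)$. By Cauchy–Schwarz,
$$\sum_r\sqrt{p_r}\le2K^2\sqrt{K\operatorname{err}(D)}.$$

To each link $r$ inside a stair, attach the triplets that have the same head class and compare two pairs of $B_r$, or two pairs of $B_{r+1}$. Successive links in a stair use opposite halves for their heads, so no triplet is counted twice.

Given the head $h$, let $W_0$ and $W_1$ be the values of $D(h,\cdot)$ at random items from the remaining sides of $B_r$ and $B_{r+1}$. Use $\ell(s\Delta D)\ge\ell(|\Delta D|)$ on the attached triplets, apply Lemma 4, and average over $h$ with Jensen's inequality. The link and its attached triplets contribute at least
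$$\frac1{4K^3}\big(\kappa_1-C_1\sqrt{p_r}-\theta\,\mathbb EZ_r\big)$$
to $R_0(D)$. There are fewer than $K$ links between stairs. By (6), each contributes at least $(-C_0-\theta\mathbb EZ_r)/(4K^3)$.

Summing over $r_1\le r<r_2$ gives
$$\frac{\kappa_2}{1-\varepsilon}\ge4KR_0(D)\ge(1-2\sigma)\kappa_1-O(1/K)-2C_1\sqrt{K\operatorname{err}(D)}-\frac{16\,\theta\kappa_2}{\gamma\sigma\varepsilon K^3}.$$
Recall that $\varepsilon K^3\ge C_2^3$. Choose $\sigma$ small, then $C_2$ large, and then $\varepsilon_*$ small, all depending only on $\ell$. We obtain
$$2C_1\sqrt{K\operatorname{err}(D)}\ge(\kappa_1-\kappa_2)/2 .$$
Thus $\operatorname{err}(D)\ge c\,\varepsilon^{1/3}$. By (7), this holds for every $D_L$ whose risk is sufficiently close to $R_{\inf}$. ∎

### A.5 Proof of Theorem 3

**Part (a).** Use the slices $q$ of Lemma 2 and the ranks $u$ of Section A.3. For $T>0$, define
$$a(x,x')=\mu\{z:q(x,z)=q(x,x'),\ D^\circ(x,z)<D^\circ(x,x')\},$$
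$$G(x,x')=T\big(3q(x,x')+a(x,x')+a(x',x)\big).$$
Then $0\le a\le\nu$ and $0\le G\le3nT$.

Suppose $s=1$. If the two pairs lie in different slices, then $\Delta G\ge T\ge T\Delta u$. If they lie in the same slice, then $\Delta G\ge T\Delta u-T\nu(j,h)$. By symmetry in $i,j$ and Lemma 2,
$$R_0(G)\le\mathbb E(1-T|\Delta u|)_++2T\,\mathbb E[\nu(j,h)\nu(h,j)]\le\frac1T+\frac{18T}{n}.$$

Take $n=\lceil\varepsilon^{-1/2}\rceil$. Then (1) gives $R_{\inf}\le1/T+42T\sqrt\varepsilon$. Optimizing over $T$ yields $R_{\inf}\le13\varepsilon^{1/4}$. The claim follows from $\operatorname{err}(D_L)\le R(D_L)+\bar\eta$.

**Part (b).** Average the hinge loss over shifts in $[-\sigma,\sigma]$, with $\sigma<1$. The resulting loss is differentiable, has $\alpha=\gamma=1$, and is uniformly within $\sigma$ of the hinge loss. Its $\xi$-minimizers are therefore $(\xi+2\sigma)$-minimizers of the hinge risk. Apply Theorem 1 to it, and let $\xi\to0$ and then $\sigma\to0$.

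**Part (c).** Use a chain model with noise of kind (II), $g=0$, $K=\lceil\varepsilon^{-1/2}\rceil$ and $K'=2$. The chain is
$$(1,1),\ (1,2),\ (2,2),\ (2,1),\ (3,1),\ (3,2),\ \dots$$

*The optimal risk is large.* Fix $D=D_L$ with $R=R(D)\le10^{-4}$. Even links have their heads in $V$, and each has probability $1/(8K^2)$. Hence
$$\sum_{r\text{ even}}\mathbb E(Z_r)_-\le8K^2R_0(D)\le16K^2R .$$

Odd links have their heads in $U$, one link for each class. For $h\in U$, let $\rho(h)$ be the mean of $\ell(s\Delta D)$ over $i,j\in V$. The average of $\rho$ over $U$ is at most $16R$.

Place the values of $D(h,\cdot)$ on $V$ in bins of length $1/2$. Two independent values share a bin with probability at most $2\rho(h)$. By Cauchy–Schwarz, any specified difference of bin indices has probability at most $2\rho(h)$ as well. Two items of $V$ lie in different classes with probability $1/2$. So the margin $Z$ of the odd link with head $h$ satisfies, for $z\ge0$,
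$$\Pr(|Z|\le z\mid h)\le4\rho(h)(4z+3),\qquad\mathbb E[Z_-\mid h]\le2\rho(h).$$
Taking $z=1/(32\rho(h))-3/4$ gives $\mathbb E[|Z|\mid h]\ge z/2$, a bound that is trivial if $z<0$. Therefore
$$\mathbb E[Z\mid h]\ge\frac1{64\rho(h)}-1-4\rho(h).$$
The right side is convex and decreasing in $\rho(h)$.

Apply Lemma 3 with $\sigma=1/10$. For large $K$, its range contains at least $K/2$ odd links, and the average of $\rho$ over their heads is at most $32R$. By Jensen's inequality, their mean margins sum to at least $K/(8192R)$. Thus
$$\frac{K}{8192R}\le16K^2R+\frac{640R}{\varepsilon}\le656K^2R .$$
It follows that $R_{\inf}\ge c'\varepsilon^{1/4}$ for an absolute constant $c'>0$.

*Some near-minimizers have error comparable to their risk.* The cells are at positive distance from one another, so $\eta_0=0$. By Lemma 1, every bounded symmetric $G$ has $R(G)\ge R_{\inf}$.

Take $D=D_L$ with $R(D)\le R_{\inf}+\xi$, and set $G=\lfloor D+\zeta\rfloor$ with $\zeta$ uniform on $[0,1]$. For each triplet, $\Delta G$ has mean $\Delta D$ and takes only the values $\lfloor\Delta D\rfloor$ and $\lceil\Delta D\rceil$. The hinge loss is affine between consecutive integers, so $\mathbb E_\zeta R(G)=R(D)$. Fix $\zeta$ with $R(G)\le R_{\inf}+\xi$. Since $G$ is integer valued,
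$$R_{\inf}\le R(G/2)=\tfrac12R(G)+\tfrac12\Pr(y\Delta G\le1).$$
Hence $\Pr(s\Delta G\le1)\ge R_{\inf}-\xi-\varepsilon$.

Given the head, $G(h,i)$ and $G(h,j)$ are independent and identically distributed. Cauchy–Schwarz then gives $\Pr(|\Delta G|=1)\le2\Pr(\Delta G=0)$. Therefore
$$3\operatorname{err}(G)\ge R_{\inf}-\xi-\varepsilon .$$

Finally, let $G'=G+\tau(\max D^\circ-D^\circ)$, with $\tau>0$ small enough that $R(G')\le R_{\inf}+2\xi$. Almost every error of $G$ has $s\Delta G'<0$. Lemma 1 now gives kernel metrics with risk at most $R_{\inf}+3\xi$ and error at least $\operatorname{err}(G)-\xi$. Letting $\xi\to0$ yields
$$\overline{\operatorname{err}}\ge(c'\varepsilon^{1/4}-\varepsilon)/3.\qquad∎$$

### A.6 Proof of Proposition 1

In the notation of Section A.1, $G_m\mathbf 1\{x\not\sim x'\}$ is the difference of $H_m$ and $mA\mathbf 1\{x\not\sim x'\}$. Both are squared Euclidean distances of step functions. Hence every bounded symmetric function is an $L^1$ limit of functions $G_{M'}$.

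Step 1 of Section A.3 therefore holds without the term containing $\eta_0$. Steps 2 and 3 do not use positivity of the learned function. This proves the first claim.

For the second, apply Lemma 1 with $L=0$ to $G_M-\min G_M$. Convergence in probability gives $\limsup_m\operatorname{err}(D_{L_m})\le\operatorname{err}(G_M)$. ∎

## B Discussion

The error in Theorem 2(a) comes from combining a convex loss with the requirement that all heads share one metric. To see this, let $\eta\equiv\varepsilon<1/2$, let $\ell$ be differentiable, and minimize over all bounded scores $G(h,i)$, symmetric or not. The risk is $\mathbb E\,\ell_\varepsilon(s\Delta G)$, where $\ell_\varepsilon(z)=(1-\varepsilon)\ell(z)+\varepsilon\ell(-z)$.

Define $e$ as in Section A.3, using $v=-\ell_\varepsilon'$. The direction $\mathbf 1\{e>0\}$ is now allowed, and it gives $\mathbb E|e|\le\xi/\tau+\omega(\tau)$. Whenever $z+z'\le0$, we have
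$$v(z)+v(z')\ge v(z)+v(-z)\ge(1-2\varepsilon)\gamma .$$
So Step 3 applies with $(1-2\varepsilon)\gamma$ in place of $\gamma$, and the error tends to zero with $\xi$.

Thus the same loss and the same noisy answers recover each head's ranking when the rankings are fitted separately. Fitting them with a single metric costs $\Theta(\varepsilon^{1/3})$ in the worst case for the losses in the first row of our table, even though a single metric generated them.
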